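# Optimal Gap-Free Regret for Posted Prices in Budgeted Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many tasks does a requester lose by not knowing the right wage in advance? Must this loss grow with the budget? The regret bound of Singla and Krause for budgeted posted pricing contains a discretization term and a sum of logarithmic terms that depend on the gaps between prices.

We give a deterministic mechanism, BP-PACE, that has no tuning parameters and whose guarantee involves no gaps. On a price grid with ratio $1+\alpha$, its regret against the best fixed grid price in hindsight is $O(\min\{\sqrt{\mathrm{OPT}},1/\alpha\})$. It is therefore bounded independently of the budget, the number of workers and their costs. With unrestricted prices the regret is $O(\sqrt{\mathrm{OPT}})$. Both bounds hold for arbitrary costs arriving in random order, and both are optimal up to an absolute constant. For independent costs whose distribution is smooth at the optimal price, the same mechanism has logarithmic regret with no discretization term.

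**Keywords:** Crowdsourcing, posted prices, budget feasibility, regret minimization, random order

## 1. INTRODUCTION

A requester on a crowdsourcing platform typically has a fixed budget, a stream of workers, and little idea of what those workers must be paid. With posted prices, each worker receives one offer and reveals only whether it is acceptable. Low offers use up the stream, and high offers use up the budget. How close can the requester come to the best single price?

**Prices as arms.** Singla and Krause [14] treat the prices $p_i=c_{\min}(1+\alpha)^i$ as bandit arms. Let $B$ be the budget, $N$ the number of workers, $F$ the cost distribution and $p^*$ the optimal price. Their main result (Theorem 2) bounds the regret of their mechanism BP-UCB by

$$\frac{\alpha B}{p^*}+\sum_{i:\,p_i<p^*}\frac{8\ln(B/c_{\min})}{\Delta_i^2}\big(F(p^*)-F(p_i)\big)+(\text{nonnegative terms}),\tag{1}$$

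where the gaps satisfy $0\le\Delta_i\le F(p^*)-F(p_i)$.

**The cost of a grid.** The sum in (1) has at least $\ln(p^*/c_{\min})/\alpha$ terms, each at least $8\ln(B/c_{\min})/F(p^*)$. For continuous $F$ we have $B/p^*=NF(p^*)$. So for every $\alpha$, the bound (1) is at least

$$\sqrt{32\,N\ln(B/c_{\min})\ln(p^*/c_{\min})}.$$

In particular, the logarithmic rate mentioned in [14] for $\alpha\to0$ does not follow from (1).

### 1.1 Our Results

BP-PACE offers the remaining budget divided by a forecast of the remaining number of hires, rounded to the nearest allowed price. Let OPT be the utility of the best allowed fixed price in hindsight.

- **Bounded regret on a grid.** On a grid with ratio $1+\alpha$, the regret against OPT is $O(\min\{\sqrt{\mathrm{OPT}},1/\alpha\})$. To our knowledge, earlier bounds for this case grow with $N$ or $B$, or depend on the instance.
- **Optimal regret without a grid.** The regret that (1) bounds is $O(\sqrt{B/p^*})$ for every $F$. There is no logarithmic factor and no further dependence on $N$ or on the range of costs.
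- **Weaker assumptions.** The bounds against OPT need only a random arrival order. They follow from a guarantee for individual cost sequences.
- **Logarithmic regret.** If $F$ is twice differentiable at $p^*$ and $B/N$ is fixed, the regret is $O(\log B)$.

The first three items follow from our main result, Theorem 1, and the last is Theorem 2. Theorem 3 gives matching lower bounds.

## 2. RELATED WORK

**Bandits and budgeted procurement.** The closest work after [14] is by Hu and Zhang [9]. They recast the choice among discrete prices as a bandit problem, remove the need for a known price range, and prove an instance-dependent guarantee that is optimal for that formulation. Logarithmic bandit lower bounds count offers of suboptimal prices. They do not contradict our bound on lost utility, because a rejected offer need not cost anything when money is the binding constraint.

**Bandits with knapsacks.** Badanidiyuru, Kleinberg and Slivkins [4] obtain regret $\tilde O(N/B^{1/4})$ for costs in $[0,1]$. On $K$ prices their bound is $\tilde O(\sqrt{KN})$ when $B$ is proportional to $N$. Gap-dependent logarithmic bounds for finitely many prices hold under further conditions [7, 13]. These works compete with the best dynamic policy, which is a stronger benchmark than that of [14]. Our improvements concern the fixed-price benchmark.

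**Online procurement and pricing.** Constant-factor posted-price mechanisms are known for independent costs [3], and for submodular utilities in random order [5, 6]. Raising the price after rejections and lowering it after acceptances is already the principle of [3, 6]. For selling a limited supply $k$, the worst-case regret is about $k^{2/3}$, and square-root rates use regularity assumptions [2, 17]. Our ratio $1-O(1/\sqrt{\mathrm{OPT}})$ has the form of Kleinberg's secretary bound [11], where values are observed.

**Origins of the techniques.** Recomputing a price from the remaining resources is the re-solving principle of revenue management [10]. Rounding a re-solved plan to obtain bounded regret is an idea from [1, 15], where each arrival's type is observed before the decision. Logarithmic cumulative error in stochastic root finding goes back to Lai and Robbins [12]. Our first lower bound uses the classical two-point method. The second adapts to procurement the logarithmic gap to the fluid benchmark known in pricing [16].

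## 3. PROBLEM STATEMENT

**The requester and workers.** The requester knows $B>0$, $N$, and a closed set $P\subseteq[0,\infty)$ of allowed prices with $0\in P$. In round $t$ the requester offers a price $p_t\in P$ not exceeding the remaining budget. The worker has a private cost $c_t\ge0$, accepts if $c_t\le p_t$, and is then paid $p_t$. Only $y_t=\mathbf 1\{c_t\le p_t\}$ is observed. The utility is $U=\sum_t y_t$.

**Online arrival of workers.** In the *random-order model*, an arbitrary list of $N$ costs is permuted uniformly at random. In the *i.i.d. model* of [14], costs are drawn independently from a CDF $F$. Conditioning on the multiset of costs reduces the second model to the first.

**Price sets.** Write $P_0=[0,\infty)$, and $P_\alpha=\{0\}\cup\{(1+\alpha)^i:i\in\mathbb Z\}$ for $0<\alpha\le1$. The *spacing* at a price $p>0$ of $P$ is

$$\delta(p)=\inf\{|p'/p-1| : p'\in P,\ p'\ne p\}\in[0,1].$$

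On $P_\alpha$, and on any rescaled subset of it, $\delta(p)\ge\alpha/2$. We read division by zero as $\infty$.

**Benchmarks and regret.** A fixed price $p$ has utility

$$U(p)=\min\big\{\#\{t:c_t\le p\},\ \lfloor B/p\rfloor\big\},$$

and $\mathrm{OPT}=\max_{p\in P}U(p)$. In the i.i.d. model we also use the benchmark and regret of [14]:

$$k^*=\max_{p\ge0}\min\{NF(p),B/p\},\qquad p^*=B/k^*,\qquad R=k^*-\mathbb E[U].$$

Here $p^*$ is the largest maximizer, and the definition gives

$$F(p)\le k^*/N\le F(p^*)\qquad\text{for all }p<p^*.\tag{2}$$

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 4. MECHANISM

### 4.1 Methodology

The best fixed price lies where the increasing curve $NF(p)$ crosses the decreasing curve $B/p$. Such a crossing can be tracked by feedback, without estimating $F$ at individual prices.

Suppose worker $t$ would be the $j$-th hire. If hiring continued at rate $j/t$, the number of hires still to be paid for, including this one, would be

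$$r(j,t)=1+\frac{j(N-t)}{t}.$$

We divide the remaining budget equally among them.

### 4.2 BP-PACE for the posted price model

> **Mechanism 1: BP-PACE**
>
> **Input:** $B$, $N$, $P$. **Initialize:** $b=B$, $U=0$.
>
> For $t=1,\dots,N$:
> 1. Compute the target $z=b/r(U+1,t)$.
> 2. Offer the price $p_t\in P\cap[0,b]$ nearest to $z$, breaking ties downward.
> 3. If it is accepted, set $b=b-p_t$ and $U=U+1$.

The mechanism never exceeds its budget. It is truthful because each worker receives a single offer that the worker cannot influence.

### 4.3 Performance Analysis

**A guarantee for every arrival order.** Fix $p\in P$ with $p>0$ and $k=U(p)\ge1$, and let $\delta=\delta(p)$. Mark $k$ workers whose costs are at most $p$. Let $\sigma_1<\dots<\sigma_k$ be their arrival rounds and let $q=k/N$. Their deviation from even spacing near the two ends of the stream is

$$Y(h)=\max\{|q\sigma_i-i| : \min(i,k-i)\le h\}.$$

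**Lemma 1.** *Let $L\ge\min\{\sqrt k,96/\delta\}$ be an integer, and let $\phi(h)=L^{3/4}\min\{h,L^2\}^{1/8}$. If*

$$Y(h+770L)\le\phi(h)+\delta h/32\qquad\text{for }h=1,\dots,k,\tag{3}$$

*then BP-PACE has utility $U\ge k-5000L$, whatever the costs of the unmarked workers.*

The proof is in Appendix A.1.

**Regret bounds for arbitrary costs.** A random order is likely to satisfy (3), which gives our main result.

**Theorem 1.** *In the random-order model, for all $B$, $N$, $P$, all costs and every $p\in P\setminus\{0\}$, BP-PACE satisfies*

$$\mathbb E\big[(U(p)-U)^+\big]\le C\min\Big\{\sqrt{U(p)},\ \frac1{\delta(p)}\Big\}.$$

The proof is in Appendix A.2.

**Corollary 1.** *(a) In either arrival model, with $P=P_\alpha$ and $0\le\alpha\le1$,*

$$\mathbb E[\mathrm{OPT}-U]\le C\min\big\{\sqrt{\mathbb E[\mathrm{OPT}]},\ 1/\alpha\big\}.$$

*(b) In the i.i.d. model with $P=P_0$, we have $R\le C\sqrt{B/p^*}$ for every $F$, $B$ and $N$.*

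*Proof.* For (a), condition on the multiset of costs, apply Theorem 1 to a best price, and use Jensen's inequality. If that price is $0$ there is no regret, since workers of cost $0$ accept every offer.

For (b), we may assume $k^*\ge1$, because $R\le k^*$. By (2), the number of costs at most $p^*$ stochastically dominates a binomial variable with mean $k^*$. Hence $\mathbb E[U(p^*)]\ge k^*-\sqrt{k^*}-1$. Now apply Theorem 1 to $p^*$, using $U(p^*)\le k^*$. ∎

**Regret bounds for regular cost curves.** Without rounding, the geometric mean of the offers cannot be much smaller than $B/U$. Write $j_t=1+\sum_{s<t}y_s$.

**Lemma 2.** *For $P=P_0$ and every sequence of responses,*

$$\sum_{t=1}^N\ln p_t\ge N\ln\frac{B}{U+1}-W,\quad\text{where}\quad W=\sum_{t=1}^N\Big[\frac1{j_t}+\ln\Big(1+\frac{t}{j_t(N-t+1)}\Big)\Big].$$

**Theorem 2.** *In the i.i.d. model with $P=P_0$, let $\Gamma=41+40\ln(1+k^*/20)$.*

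*(a) For every $F$, BP-PACE has $R\le1+\sqrt{2k^*\Gamma}$.*

*(b) If $F$ is twice differentiable at $p^*$, or if $F(p^*)>k^*/N$, then $R\le(1+\kappa)\Gamma$, where $\kappa$ depends only on $F$ and $B/N$.*

Both proofs are in Appendix A.3. Part (a) trades a logarithmic factor for explicit constants. If $F$ is piecewise twice differentiable with finitely many pieces, with atoms allowed, part (b) covers all but finitely many ratios $B/N$. Indeed, an exception requires $B/N=pF(p)$ at a breakpoint $p$.

**Optimality.** These rates cannot be improved, even by randomized mechanisms.

**Theorem 3.** *There are absolute constants $c,k_0>0$ with the following properties.*

*(a) Let $0\le\alpha\le1/10$, and let $B=k$ be an integer with $k_0\le k\le N/2$. For every posted-price mechanism there are a price $p\in P_\alpha$ and a distribution of i.i.d. costs, all at least $1$, such that*

$$\mathbb E[U(p)-U]\ge c\min\{\sqrt k,\ 1/\alpha\}.$$

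*For $\alpha=0$, the costs are also bounded above by an absolute constant.*

*(b) For costs uniform on $[0,1]$, $B=N/4$ and $N\ge k_0$, every posted-price mechanism has $R\ge c\ln N$.*

The proof is in Appendix A.4. In (a), both OPT and $k^*$ are at most $k$, and $k^*\ge\mathbb E[U(p)]$. So both parts of Corollary 1 are tight. For $\alpha=0$ the instances satisfy all assumptions of [14] after rescaling money.

## 5. CONCLUSIONS AND FUTURE WORK

The minimax regret against the best fixed price has order $\min\{\sqrt{\mathrm{OPT}},1/\alpha\}$, and a simple pacing rule attains it in random order. The constant in our proof of Theorem 1 is very large, and we have not optimized it. We report no experiments, so an empirical comparison with BP-UCB remains to be done. Workers of unequal value and an unknown $N$ are natural extensions.

## APPENDIX

## A. PROOFS

### A.1 The guarantee for every arrival order

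Rescale money so that $p=1$. Then $B\ge k$.

**Lemma 3.** *Suppose the remaining budget is at least $1$, the target is $z$ and the offer is $\pi$.*

*(i) If $z\ge1-\delta/4$, then $\pi\ge1$.*

*(ii) If $\pi>1$, then $z\ge1+\delta/2$ and $\pi\le2z-1$.*

*Proof.* The price $1$ is available, so $|\pi-z|\le|1-z|$. If $\pi<1$, this gives $1-z\ge(1-\pi)/2>\delta/4$. If $\pi>1$, it gives $z\ge(1+\pi)/2\ge1+\delta/2$. ∎

Next we show that the mechanism keeps up with any suitable schedule of deadlines $T_j$ and reserves $\beta_j$.

**Lemma 4.** *Let $T_1<\dots<T_J$ be arrival rounds of marked workers, and let $\beta_0,\dots,\beta_J$ be reals with $\beta_0\le B$. Put $r_j=r(j,T_j)$ and $x_j=\beta_{j-1}/r_j-1$. Suppose that for $1\le j\le J$:*

1. *$r_j\ge4$ and $x_j\ge-\delta/4$;*
2. *$\beta_j\le\beta_{j-1}-1$;*
3. *if $x_j>\delta/4$, then $\beta_j\le\beta_{j-1}-1-2x_j$.*

*Then for each $j\le J$, the $j$-th hire occurs by round $T_j$ and leaves a budget of at least $\beta_j$.*

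*Proof.* We use induction on $j$. The first $j-1$ hires occur before round $T_j$ and leave $b\ge\beta_{j-1}=r_j(1+x_j)\ge3$. If the $j$-th hire has not occurred before round $T_j$, the target in that round is $b/r_j\ge1-\delta/4$. By Lemma 3(i), the marked worker accepts. So the deadline is met.

Let $\pi$ be the payment for the $j$-th hire. If $\pi\le1$, condition 2 completes the step. Otherwise put $x=b/r_j-1\ge x_j$. Since $r(j,t)$ decreases in $t$, the target at the time of hiring was at most $1+x$. Lemma 3(ii) gives $x\ge\delta/2$ and $\pi\le1+2x$. Hence

$$b-\pi\ge r_j-1+(r_j-2)x.$$

If $x_j>\delta/4$, we use $x\ge x_j$ to bound the right side below by $\beta_{j-1}-1-2x_j\ge\beta_j$. If $x_j\le\delta/4$, then $(r_j-2)x\ge r_j\delta/4\ge r_jx_j$, so the right side is at least $\beta_{j-1}-1\ge\beta_j$. ∎

**Proof of Lemma 1.** Let $J=k-5000L$, which we may assume is positive. Note that $1\le\phi(h)\le L$ for $h\ge1$.

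*The schedule.* Set $f_0=0$ and $\beta_0=k$. For $1\le j\le J$ define

$$h_j=\min\{j,k-j\},\qquad \phi_j=\phi(h_j),\qquad w_j=\frac{\phi_j}{h_j}\mathbf 1\{h_j\le L^2\},\qquad f_j=48\sum_{i\le j}w_i,$$

$$\beta_j=k-j-f_j,\qquad a_j=\frac{kj}{k-f_{j-1}},\qquad i_j=\lceil a_j+\phi_j\rceil,\qquad T_j=\sigma_{i_j}.$$

Condition 2 of Lemma 4 is immediate. Each value of $h_j$ occurs at most twice, so

$$f_j\le96L^{3/4}\sum_{h\le L^2}h^{-7/8}\le768L.$$

Since $j\le k-f_{j-1}$, we have $0\le a_j-j=jf_{j-1}/(k-f_{j-1})\le768L$. Thus $j\le i_j\le j+769L\le k$, and $T_j$ is well defined.

*The deadlines increase.* For $j<J$,

$$a_{j+1}-a_j=\frac{k}{k-f_j}+\frac{kj(f_j-f_{j-1})}{(k-f_j)(k-f_{j-1})}\ge1+\frac{48jw_j}{k}.$$

We can have $\phi_{j+1}<\phi_j$ only if $j\ge k/2$ and $h_j\le L^2$. In that case, concavity of $\phi$ and $\phi(0)=0$ give $\phi_j-\phi_{j+1}\le w_j$. So $a_j+\phi_j$ always increases by at least $1$, and $T_{j+1}>T_j$.

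*Condition 1.* Put $s_j=qT_j$. Since $\min(i_j,k-i_j)\le h_j+770L$, assumption (3) gives $|s_j-i_j|\le\phi_j+\delta h_j/32$. Therefore

$$-\frac{\delta h_j}{32}\le s_j-a_j\le3\phi_j+\frac{\delta h_j}{32},\qquad s_j\le j+770L+\frac{h_j}{32}.\tag{4}$$

As $k-j\ge5000L$, the last bound yields $k-s_j\ge(k-j)/2$. It also yields $3s_j\le2316Lj\le j(k-j)/2$. Consequently

$$s_jr_j=s_j+j(k-s_j)\ge s_j+\frac{j(k-j)}2\ge\max\Big\{4s_j,\ \frac{kh_j}{4}\Big\}.$$

In particular $r_j\ge4$. From $r_j=kj/s_j-j+1$ we compute

$$x_j=\frac{\beta_{j-1}-r_j}{r_j}=\frac{k-f_{j-1}}{s_jr_j}\,(s_j-a_j).$$

The last fraction lies in $(0,4/h_j]$. By (4),

$$-\frac\delta8\le x_j\le\frac{12\phi_j}{h_j}+\frac\delta8,$$

which proves condition 1.

*Condition 3.* Suppose $x_j>\delta/4$. Then $12\phi_j/h_j>\delta/8$, and hence $x_j\le24\phi_j/h_j$.

We also have $h_j\le L^2$. Otherwise $L<\sqrt k$, so $L\ge96/\delta$ and $12\phi_j/h_j<12/L\le\delta/8$, a contradiction. Thus $2x_j\le48w_j=\beta_{j-1}-1-\beta_j$.

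Lemma 4 now gives $U\ge J$. ∎

### A.2 Regret bounds for arbitrary costs

We mark the workers before the order is drawn, so their rounds form a uniformly random $k$-subset of $\{1,\dots,N\}$.

**Lemma 5.** *For $h\ge1$ and $u>0$, $\ \mathbb P(Y(h)>u)\le C(h+u)^4/u^8$.*

*Proof.* Let $G_t$ count the marked workers in the first $t$ rounds, and put $Z_t=qt-G_t$. Given the earlier marks, round $t+1$ is marked with probability $q+Z_t/(N-t)$. So $Z_t/(N-t)$ is a martingale for $t<N$.

By Hoeffding [8, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. So $\mathbb E[Z_T^8]$ is at most the eighth central moment of $\mathrm{Bin}(T,q)$, which is at most $C(1+qT)^4$. For $T\le N/2$, Doob's inequality gives

$$\mathbb P\Big(\max_{t\le T}|Z_t|>u\Big)\le\frac{2^8\,\mathbb E[Z_T^8]}{u^8}\le\frac{C(1+qT)^4}{u^8}.$$

The process $(-Z_{N-t})_t$ has the same law as $(Z_t)_t$. Treating the two halves of the stream separately, the final bound extends to all $T\le N$. It also holds for the reversed process.

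Take $T=\min\{N,\lfloor(h+u)/q\rfloor+1\}$, so that $qT\le h+u+1$. Outside an event of probability $C(h+u)^4/u^8$, we have $|Z_t|\le u$ whenever $\min(t,N-t)\le T$. Suppose this holds. If $T<N$, then $qT>h+u$, so $G_T>h$ and $G_{N-T}<k-h$. Hence $\min(i,k-i)\le h$ implies $\min(\sigma_i,N-\sigma_i)\le T$, and this implication is trivial if $T=N$. Since $q\sigma_i-i=Z_{\sigma_i}$, we get $Y(h)\le u$. ∎

**Proof of Theorem 1.** Assume $k=U(p)\ge1$. Let $\ell=\min\{\sqrt k,96/\delta\}\ge1$, and fix an integer $L\ge\ell$.

For each $H\in\{1,2,4,\dots\}$ with $H\le k$, put $u_H=\phi(H)+\delta H/32\le L+H$. If (3) fails at some $h\in[H,2H)$, then $Y(2H+770L)>u_H$. By Lemma 5, this has probability at most $C(H^4+L^4)/u_H^8$. We sum over $H$ in two ranges.

- If $H\le L\ell$, then $H\le L^2$ and $u_H^8\ge L^6H$. These terms sum to at most $C(\ell^3/L^3+1/L^2)$.
- If $H>L\ell$, then $k>\ell^2$, so $\delta=96/\ell$ and $u_H\ge H/\ell$. Also $H>L$. These terms sum to at most $C\ell^4/L^4$.

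By Lemma 1, $\mathbb P(k-U>5000L)\le C\ell^2/L^2$. Therefore

$$\mathbb E[(k-U)^+]\le5000\sum_{L\ge0}\mathbb P(k-U>5000L)\le C\ell.\qquad∎$$

### A.3 Regret bounds for regular cost curves

Here $P=P_0$, so every offer equals its target. All offers are positive, because $r(j,t)>1$ for $t<N$. Let $\tau_j$ be the round of the $j$-th hire, and let $b_t$ be the budget at the start of round $t$.

**Proof of Lemma 2.** The $j$-th hire multiplies the budget by $1-1/r$, where $r=r(j,\tau_j)$. If $\tau_j<N$, then

$$\ln(1-1/r)\ge-\frac1{r-1}=-\frac{\tau_j}{j(N-\tau_j)}.$$

This factor affects $N-\tau_j$ later rounds, so

$$\sum_t\ln b_t\ge N\ln B-\sum_{j\le U}\frac{\tau_j}{j}.$$

Next, $r(j_t,t)=j_t(N-t+t/j_t)/t$. We have $\sum_t\ln j_t=\sum_{j\le U}(N-\tau_j)\ln(1+1/j)$ and $\sum_t\ln t=\sum_t\ln(N-t+1)$. Hence

$$\sum_t\ln r(j_t,t)\le N\ln(U+1)-\sum_{j\le U}\tau_j\ln\Big(1+\frac1j\Big)+\sum_t\ln\Big(1+\frac{t}{j_t(N-t+1)}\Big).$$

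Subtract this from the bound on $\sum_t\ln b_t$. The lemma follows because

$$\sum_{j\le U}\tau_j\Big(\frac1j-\ln\Big(1+\frac1j\Big)\Big)\le\sum_{j\le U}\frac{\tau_j}{2j^2}\le\sum_t\sum_{j\ge j_t}\frac1{2j^2}\le\sum_t\frac1{j_t}.\qquad∎$$

For the rest of this subsection, rescale so that $p^*=1$. Write $k=k^*=B$ and $q=k/N$.

**Lemma 6.** *In the i.i.d. model, $q\,\mathbb E[W]\le\Gamma-1$.*

*Proof.* By (2), we can mark workers independently with probability $q$ in such a way that every marked worker has cost at most $1$. Extend the marks to an infinite i.i.d. sequence.

Let $T_0=0$, and let $T_j$ be the first marked round that is at least $T_{j-1}+2/q$. The variables $q(T_j-T_{j-1})$ are i.i.d. and at least $2$, with mean at most $3$ and variance at most $1$. Their averages form a reverse martingale. By Doob's $L^2$ inequality, $\Lambda=\sup_j qT_j/j$ satisfies $\mathbb E[\Lambda]\le3+2=5$.

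We claim that for $j\le k/(4\Lambda)$, the $j$-th hire occurs by round $T_j$ and is paid at most $2\Lambda$. For such $j$ we have $T_j\le N/4$. By induction, the first $j-1$ hires occur before round $T_j$ and leave at least $k/2$. Since $r(j,T_j)\le Nj/T_j\le k/2$, the offer in round $T_j$ is at least $1$ if the $j$-th hire is still pending. So the deadline is met. The payment is at most $k/r(j,T_j)\le kT_j/(j(N-T_j))\le2\Lambda$, which proves the claim.

For each $t\le N$, either $j_t>k/(4\Lambda)$ or $t\le\tau_{j_t}\le\Lambda j_t/q$. In both cases $t/j_t\le4\Lambda/q$, so $\mathbb E[t/j_t]\le20/q$. Jensen's inequality and comparison with an integral give

$$q\,\mathbb E[W]\le\int_0^k\Big[\min\Big\{1,\frac{20}v\Big\}+\ln\Big(1+\frac{20}v\Big)\Big]dv\le40+40\ln\Big(1+\frac k{20}\Big).\qquad∎$$

**Proof of Theorem 2.** Put $S=q\sum_t\mathbb E[\ln p_t]$. Lemmas 2 and 6 and Jensen's inequality give

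$$S\ge-k\ln\Big(1-\frac{R-1}k\Big)-\Gamma+1\ge R-\Gamma.\tag{5}$$

Define

$$D(x)=F(x)(x-1)-q\ln x=(F(x)-q)(x-1)+q(x-1-\ln x).$$

Both terms on the right are nonnegative, the first by (2). Budget feasibility gives $R\ge\sum_t\mathbb E[F(p_t)(p_t-1)]$. Together with (5), this yields

$$0\le\sum_t\mathbb E[D(p_t)]\le R-S\le\Gamma.\tag{6}$$

*Part (a).* Suppose $R>1$. Insert $S\le R$ and $-\ln(1-v)\ge v+v^2/2$ into the first inequality of (5). We obtain $(R-1)^2\le2k\Gamma$.

*Part (b).* We first find $\theta\in[0,1]$ and $\kappa\ge0$, depending only on $F$ and $q$, such that

$$\theta q\ln x+(1-\theta)(q-F(x))\le\kappa D(x)\qquad\text{for all }x>0.\tag{7}$$

If $F(1)>q$, take $\theta=1$ and $\kappa=q/(F(1)-q)$. For $x\le1$ the left side is nonpositive. For $x>1$ it is at most $q(x-1)\le\kappa D(x)$.

If $F$ is twice differentiable at $1$, then $F(1)=q$ by (2). Take $\theta=F'(1)/(q+F'(1))$. The left side of (7) is then $O((x-1)^2)$ near $1$, and it is at most $q(1+\max\{\ln x,0\})$ everywhere. So it is at most a constant multiple of $q(x-1-\ln x)\le D(x)$.

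Finally, $R=\sum_t\mathbb E[q-F(p_t)]$, and $R\le\Gamma+S$ by (5). Average these two relations with weights $1-\theta$ and $\theta$. Then (7) and (6) give $R\le\theta\Gamma+\kappa\Gamma$. ∎

### A.4 Lower bounds

**Proof of Theorem 3(a).** Let $1+\varepsilon$ be the smallest price in $P_\alpha$ that is at least $1+80/\sqrt k$. For $k_0$ large enough,

$$80/\sqrt k\le\varepsilon\le\alpha+160/\sqrt k\le1/8.$$

Put $q=k/N\le1/2$ and $M=12800k\varepsilon^2$. When $\alpha=0$, $M$ is an absolute constant. Consider two distributions.

- Under $F_1$, the cost is $1$ with probability $q(1+2\varepsilon)$, and $M$ otherwise.
- Under $F_2$, it is $1$ with probability $q(1-6\varepsilon)$, $1+\varepsilon$ with probability $2q\varepsilon$, and $M$ otherwise.

*They are hard to distinguish.* Let $m=\lceil1/(400q\varepsilon^2)\rceil\le N$. Let $H$ count the offers of at least $1+\varepsilon$ in the first $m$ rounds.

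Offers outside $[1,M)$ reveal nothing. For any other offer, the acceptance probability under $F_1$ lies in $[q,5/8]$, and that under $F_2$ differs from it by at most $8q\varepsilon$. The KL divergence of the response under $F_2$ from that under $F_1$ is thus at most $(8q\varepsilon)^2/(3q/8)\le200q\varepsilon^2$.

By the chain rule and Pinsker's inequality, the two laws of the random seed and the first $m-1$ responses have total variation distance at most $1/2$. These data determine $H$, so

$$\mathbb E_1[H]+\mathbb E_2[m-H]\ge m/2.$$

*The mechanism's utility.* Under $F_1$, every hire is paid at least $1$, and each offer counted by $H$ is accepted with probability at least $q$. The budget constraint gives

$$\mathbb E_1[U]\le k-q\varepsilon\,\mathbb E_1[H].$$

Under $F_2$, the budget constraint gives $U\le k/M+\sum_ty_t(1-p_t/M)$. Each summand has conditional mean at most $(1-1/M)q(1-4\varepsilon)$. If $p_t<1+\varepsilon$, this improves to $(1-1/M)q(1-6\varepsilon)$. Since $M\ge2$ and $4k\varepsilon/M=1/(3200\varepsilon)$,

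$$\mathbb E_2[U]\le k(1-4\varepsilon)+\frac1{3200\varepsilon}-q\varepsilon\,\mathbb E_2[m-H].$$

*The fixed prices.* Use $p=1$ under $F_1$ and $p=1+\varepsilon$ under $F_2$. Let $X$ be the binomial number of costs at most $p$. Under $F_1$, $\mathbb E[X]=k+2k\varepsilon$. Under $F_2$, $\mathbb E[X]=k(1-4\varepsilon)$ and $\lfloor B/p\rfloor\ge k(1-2\varepsilon)$. So $\mathbb E[U(p)]$ falls short of $k$ and of $k(1-4\varepsilon)$, respectively, by at most

$$\mathbb E\big[(|X-\mathbb EX|-2k\varepsilon)^+\big]\le\frac{\mathbb E[(X-\mathbb EX)^4]}{(2k\varepsilon)^3}\le\frac{8k^2}{(2k\varepsilon)^3}\le\frac1{6400\varepsilon}.$$

The two regrets therefore sum to at least

$$\frac{q\varepsilon m}2-\frac1{3200\varepsilon}-\frac2{6400\varepsilon}\ge\frac1{1600\varepsilon}.$$

One of them is at least $1/(3200\varepsilon)\ge c\min\{\sqrt k,1/\alpha\}$. ∎

**Proof of Theorem 3(b).** Here $k^*=\sqrt{BN}=N/2$, and we may assume that all offers are at most $1$. With budget $b$, $m$ workers left and offer $p\le b$, define

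$$g_m=\sqrt{bm}-p-p\sqrt{(b-p)(m-1)}-(1-p)\sqrt{b(m-1)}.$$

Telescoping gives $R=\sum_m\mathbb E[g_m]$. By Jensen and Cauchy–Schwarz,

$$g_m\ge\sqrt{bm}-p-\sqrt{(b-p^2)(m-1)}\ge0.$$

In particular, the last $m$ rounds yield at most $\mathbb E[\sqrt{bm}]$ hires in expectation. Since $p\le p^2+1/4$, the earlier rounds yield at most $B-\mathbb E[b]+(N-m)/4$. Adding these gives $R\ge\mathbb E[(\sqrt b-\sqrt m/2)^2]$. Hence $|\sqrt{b/m}-1/2|\le1/5$ with probability at least $1-25R/m$.

On this event, for $m\ge500$, the number $v=\sqrt{b/(m-1)}$ lies in $[1/4,3/4]$. Put $x=p/v$. For $s\in[0,1]$ we have $\sqrt{1+s}\ge1+s/2-s^2/8$ and $\sqrt{1-s}\le1-s/2-s^2/8$. Applying these with $s=1/(m-1)$ and $s=p/b$, respectively, gives

$$g_m\ge\frac v2(1-x)^2+\frac{x^3-v}{8(m-1)}.$$

If $x\ge0.95$, the second term is at least $1/(80m)$. Otherwise the right side is at least $1/3200-1/(8(m-1))\ge1/(80m)$. Thus

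$$R\ge\sum_{m=500}^N\frac{1-25R/m}{80m},$$

and rearranging gives $R\ge c\ln N$ for $N\ge k_0$. ∎

## B. REFERENCES

[1] A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 2019.

[2] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins. Dynamic pricing with limited supply. *ACM Transactions on Economics and Computation*, 2015.

[3] A. Badanidiyuru, R. Kleinberg, and Y. Singer. Learning on a budget: Posted price mechanisms for online procurement. In *EC*, 2012.

[4] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 2018.

[5] A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias. A competitive posted-price mechanism for online budget-feasible auctions. In *EC*, 2025.

[6] A. Charalampopoulos, D. Fotakis, and T. Tolias. Repeated descent: A framework for online budget-feasible auctions. arXiv:2606.01142, 2026.

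[7] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[9] Z. Hu and J. Zhang. Optimal posted-price mechanism in microtask crowdsourcing. In *IJCAI*, pages 228–234, 2017.

[10] S. Jasin. Reoptimization and self-adjusting price control for network revenue management. *Operations Research*, 2014.

[11] R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. In *SODA*, 2005.

[12] T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Annals of Statistics*, 1979.

[13] K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. In *NeurIPS*, 2021.

[14] A. Singla and A. Krause. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*, 2013.

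[15] A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 2021.

[16] Y. Wang and H. Wang. Constant regret resolving heuristics for price-based revenue management. *Operations Research*, 2022.

[17] Z. Wang, S. Deng, and Y. Ye. Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Operations Research*, 2014.
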